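\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}
\title{A short convergence proof for parallel extragradient-viscosity methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Hieu's strong convergence theorems for two parallel
extragradient-viscosity methods. These methods solve a strongly monotone variational inequality over the
common solutions of finitely many equilibrium problems and fixed point problems. The proof examines only
the steps at which the squared error fails to drop by a fixed multiple of the step size. It needs no
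preliminary proof that the iterates are bounded, no auxiliary lemma on real sequences, and no division into
a monotone and a non-monotone case. It also allows a wider range of relaxation parameters.
\end{abstract}

\section{Introduction}\label{intro}
Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The equilibrium
problem for a bifunction $f$ asks for a point of the set
\[
EP(f,C)=\{p\in C: f(p,v)\ge 0\ \text{ for all } v\in C\};
\]
see \cite{BO1994}. We write $\Fix(S)$ for the set of fixed points of a mapping $S$. Given bifunctions $f_i$,
$i\in I=\{1,\dots,N\}$, and mappings $S_j$, $j\in J=\{1,\dots,M\}$, put
\[
\Omega=\bigcap_{i\in I}EP(f_i,C)\ \cap\ \bigcap_{j\in J}\Fix(S_j).
\]
Let $F:C\to H$ be $\eta$-strongly monotone and $L$-Lipschitz continuous, where $\eta,L>0$. That is,
\begin{equation}\label{F}
\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|\qquad(x,y\in C).
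\end{equation}

\begin{problem}\label{P}
Find $x^*\in\Omega$ with $\langle F(x^*),p-x^*\rangle\ge0$ for all $p\in\Omega$.
\end{problem}

For $N=M=1$, Maing\'e and Moudafi \cite{MM2008} and Vuong, Strodiot and Nguyen \cite{VSN2013} solved this
problem by methods built on Yamada's hybrid steepest descent step \cite{Y2001}. Hieu \cite{H2016} treated
arbitrary $N$ and $M$. His iteration consists of parallel extragradient steps \cite{K1976,QMH2008}, a step of
size $\alpha_n$ along $-F$, and parallel Mann steps. His main result \cite[Theorem 1]{H2016} says that the
iterates $x_n$ converge strongly to $x^*$ if the farthest output of each parallel stage is kept. The same
holds if the outputs are averaged \cite[Theorem 2]{H2016}.

The difficulty is that the error $e_n=\|x_n-x^*\|^2$ need not decrease. The proof in \cite{H2016} rests on
seven lemmas, three of them quoted. It first bounds the iterates by a contraction estimate. It then follows
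Maing\'e \cite{M2008} and passes to the limit twice: once when $\{e_n\}$ is eventually monotone, and once,
along a specially constructed sequence of indices, when it is not.

The shortest alternative known to us still starts with boundedness. One then derives a recursion
$e_{n+1}\le(1-\lambda_n)e_n+\lambda_nb_n$ and applies a lemma of Saejung and Yotkaew \cite{SY2012} or of He
and Yang \cite{HY2013}. This moves the two cases into the proof of that lemma. There are also general
convergence theorems for sequences of quasi-nonexpansive mappings, such as that of Aoyama and Kohsaka
\cite{AK2014}. Aoyama and Iemoto \cite{AI2024} reduce farthest-point iterations of Halpern type to a theorem
of this kind. On that route the convergence argument lies in the quoted theorem.

Here we remove these stages. Fix $\varepsilon>0$ and call the step $n$ \emph{slow} if
\[
e_{n+1}>e_n-\varepsilon\alpha_n .
\]
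There are infinitely many slow steps because $\sum\alpha_n=\infty$. Along them, one inequality shows at once
that the iterates are bounded and that the residuals vanish, and then that $e_{n+1}$ is eventually
$O(\varepsilon)$. The other steps do not increase the error, so they need no analysis.

Comparing the decrease of the error with $\varepsilon\alpha_n$, and trapping the iterates in a small ball, are
classical devices for subgradient methods \cite{S1985,B2015}. Related arguments in $\mathbb R^m$ appear in
\cite{F1986} and \cite[Lemma 3.1]{BGBS2026}. Our contribution is the observation that these devices, applied
once, give the whole of Hieu's theorem in Hilbert space. Beyond textbook facts (weak compactness, metric
projections, existence of minimizers and Banach's fixed point theorem), everything used is proved below.

Section \ref{pre} contains the definitions and two elementary estimates. Section \ref{main} states the
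algorithms and proves their convergence. Section \ref{example} illustrates a point about the domain of the data.

\section{Preliminaries}\label{pre}
A step along $-F$ may leave $C$, so we let the data be defined on a closed convex set $D$ with
$C\subset D\subset H$. The reader may take $D=C$, as in \cite{H2016}; see Remark \ref{domain}. We write $P_D$
for the metric projection onto $D$ and $\rightharpoonup$ for weak convergence.

\begin{definition}
Let $\beta\in[0,1)$. A mapping $S:D\to D$ with $\Fix(S)\neq\emptyset$ is
\begin{itemize}
\item[(i)] \emph{$\beta$-demicontractive} if $\|St-p\|^2\le\|t-p\|^2+\beta\|St-t\|^2$ for all $t\in D$ and
$p\in\Fix(S)$;
\item[(ii)] \emph{demiclosed at zero} if $t_n\in D$, $t_n\rightharpoonup p$ and $\|St_n-t_n\|\to0$ imply $Sp=p$.
\end{itemize}
\end{definition}

The following estimate for a Mann step is well known; see \cite[Remark 4.2]{M2008}.

\begin{lemma}\label{mann}
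Let $S:D\to D$ be $\beta$-demicontractive and let $0<a\le b\le1-\beta-a$. If $t\in D$, $p\in\Fix(S)$ and
$u=(1-b)t+bSt$, then
\[
\|u-p\|^2\le\|t-p\|^2-a\|u-t\|^2 .
\]
\end{lemma}

\begin{proof}
We have
\begin{align*}
\|u-p\|^2&=(1-b)\|t-p\|^2+b\|St-p\|^2-b(1-b)\|St-t\|^2\\
&\le\|t-p\|^2-b(1-\beta-b)\|St-t\|^2 .
\end{align*}
Now use $b(1-\beta-b)\ge ab^2$ and $u-t=b(St-t)$.
\end{proof}

\begin{definition}
A bifunction $f:D\times C\to\mathbb R$ is
\begin{itemize}
\item[(i)] \emph{pseudomonotone} if, for $x,y\in C$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[(ii)] \emph{Lipschitz-type continuous} with constants $c_1,c_2>0$ if, for all $x\in D$ and $y,z\in C$,
\begin{equation}\label{lip}
f(x,y)+f(y,z)-f(x,z)\ge-c_1\|x-y\|^2-c_2\|y-z\|^2 .
\end{equation}
\end{itemize}
\end{definition}

Next comes the extragradient estimate of \cite{QMH2008}. We keep the test point $v$ arbitrary, so that the
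same inequality gives descent and identifies weak limits.

\begin{lemma}\label{extra}
Let $f$ satisfy \eqref{lip}, and let $f(x,\cdot)$ be convex and subdifferentiable on $C$ for each $x\in D$.
Let $\rho>0$ and $\kappa=1-2\rho\max\{c_1,c_2\}$. For every $x\in D$ the points
\[
y=\argmin_{v\in C}\{\rho f(x,v)+\tfrac12\|x-v\|^2\},\qquad
z=\argmin_{v\in C}\{\rho f(y,v)+\tfrac12\|x-v\|^2\}
\]
are well defined, and for all $v\in C$,
\begin{equation}\label{eg}
\kappa\bigl(\|x-y\|^2+\|y-z\|^2\bigr)\le\|x-v\|^2-\|z-v\|^2+2\rho f(y,v).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be twice either of the two objectives. It is strictly convex, and subdifferentiability makes it
lower semicontinuous and coercive. Hence it has a unique minimizer $m\in C$. For $v\in C$ and $s\in(0,1)$,
\[
\varphi(m)\le\varphi((1-s)m+sv)\le(1-s)\varphi(m)+s\varphi(v)-s(1-s)\|m-v\|^2 .
\]
Subtracting $(1-s)\varphi(m)$, dividing by $s$ and letting $s\to0$ gives $\varphi(m)+\|m-v\|^2\le\varphi(v)$.
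We use this for the first objective with test point $z$, and for the second with test point $v$:
\begin{align*}
2\rho f(x,y)+\|x-y\|^2+\|y-z\|^2&\le2\rho f(x,z)+\|x-z\|^2,\\
2\rho f(y,z)+\|x-z\|^2+\|z-v\|^2&\le2\rho f(y,v)+\|x-v\|^2 .
\end{align*}
Adding these and applying \eqref{lip} gives \eqref{eg}.
\end{proof}

\section{Main results}\label{main}
We begin with the farthest-point method of \cite{H2016}. Ties may be broken arbitrarily.

\begin{algorithm}\label{A1}
Start from $x_0\in C$ and repeat the following for $n=0,1,\dots$.

\smallskip\noindent\textbf{Step 1.} For each $i\in I$, compute
\[
y_n^i=\argmin_{v\in C}\{\rho f_i(x_n,v)+\tfrac12\|x_n-v\|^2\},\qquad
z_n^i=\argmin_{v\in C}\{\rho f_i(y_n^i,v)+\tfrac12\|x_n-v\|^2\}.
\]
\textbf{Step 2.} Among the points $z_n^i$, let $z_n$ be one farthest from $x_n$.

\smallskip\noindent\textbf{Step 3.} Put $t_n=P_D(z_n-\alpha_nF(z_n))$ and, for each $j\in J$,
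$u_n^j=(1-\beta_n^j)t_n+\beta_n^jS_jt_n$.

\smallskip\noindent\textbf{Step 4.} Among the points $u_n^j$, let $x_{n+1}$ be one farthest from $t_n$.
\end{algorithm}

\begin{remark}\label{domain}
In \cite{H2016} the data are given on $C$ and $t_n=z_n-\alpha_nF(z_n)$, without a projection. That iteration
is defined only if $t_n\in C$ for all $n$, and then it is exactly Algorithm \ref{A1} with $D=C$. If instead the
data and hypotheses are read on the whole space, it is exactly Algorithm \ref{A1} with $D=H$. Both readings
are therefore covered.
\end{remark}

The hypotheses are as follows, for all $i\in I$, $j\in J$ and $n\ge0$.

\medskip\noindent\textbf{Condition 1}
\begin{itemize}
\item[A1.] $f_i:D\times C\to\mathbb R$ is pseudomonotone.
\item[A2.] $f_i$ satisfies \eqref{lip}.
\item[A3.] $\limsup_n f_i(y_n,v)\le f_i(p,v)$ whenever $v,y_n\in C$ and $y_n\rightharpoonup p$.
\item[A4.] For each $x\in D$, the function $f_i(x,\cdot)$ is convex and subdifferentiable on $C$.
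\end{itemize}
\textbf{Condition 2}\quad $S_j:D\to D$ is $\beta$-demicontractive and demiclosed at zero.

\medskip\noindent\textbf{Condition 3}
\begin{itemize}
\item[(i)] $\rho>0$ and $\kappa:=1-2\rho\max\{c_1,c_2\}>0$.
\item[(ii)] The step sizes $\alpha_n\ge0$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
\item[(iii)] $a\le\beta_n^j\le1-\beta-a$ for a constant $a>0$.
\end{itemize}
With $D=C$, these follow from the hypotheses of \cite{H2016}. In particular, the requirement
$a\le\beta_n^j<(1-\beta)/2$ made there implies (iii), since it gives $a+\beta_n^j<1-\beta$.

From now on we assume \eqref{F}, Conditions 1--3 and $\Omega\ne\emptyset$. For completeness, we first check
the standard fact that $x^*$ exists.

\begin{lemma}\label{exist}
Problem \ref{P} has exactly one solution $x^*$.
\end{lemma}

\begin{proof}
We claim that
\begin{align*}
\Fix(S_j)&=\{p\in D:\|S_jt-p\|^2-\|t-p\|^2\le\beta\|S_jt-t\|^2\ \text{ for all }t\in D\},\\
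EP(f_i,C)&=\{p\in C: f_i(y,p)\le0\ \text{ for all }y\in C\}.
\end{align*}
The inclusions $\subset$ follow from Condition 2 and A1. For the first converse, take $t=p$. For the second,
apply \eqref{eg} with $x=p$. The choice $v=p$ gives $y=z=p$, and \eqref{eg} then reads $f_i(p,v)\ge0$ for all
$v\in C$.

Each displayed constraint is convex and lower semicontinuous in $p$, so $\Omega$ is closed and convex. The
solutions of Problem \ref{P} are the fixed points of $p\mapsto P_\Omega(p-\eta L^{-2}F(p))$. By \eqref{F},
this map multiplies squared distances by at most $1-\eta^2/L^2$, so Banach's theorem applies on $\Omega$.
\end{proof}

Define the error, the largest residual, and a quadratic function by
\begin{gather*}
e_n=\|x_n-x^*\|^2,\qquad r_n=\max_{i\in I,\,j\in J}\bigl\{\|z_n^i-x_n\|,\ \|u_n^j-t_n\|\bigr\},\\
q(z)=\eta\|z-x^*\|^2+2\langle F(x^*),z-x^*\rangle .
\end{gather*}
By the choice of $z_n$ and $x_{n+1}$, and because $P_D$ is nonexpansive and fixes $z_n$,
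\begin{equation}\label{near}
\|z_n-x_n\|\le r_n,\qquad\|t_n-z_n\|\le\alpha_n\|F(z_n)\|,\qquad\|x_{n+1}-t_n\|\le r_n .
\end{equation}

\begin{lemma}\label{step}
There is a constant $c>0$ such that, whenever $2L^2\alpha_n\le\eta$,
\[
e_{n+1}\le e_n-c\,r_n^2-\alpha_nq(z_n)+2\alpha_n^2\|F(x^*)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $c=\min\{\kappa/2,a\}$. By A1 we have $f_i(y_n^i,x^*)\le0$. Apply Lemma \ref{extra} with $v=x^*$, using
$\|x-z\|^2\le2\|x-y\|^2+2\|y-z\|^2$, and Lemma \ref{mann} with $p=x^*$. For all $i$ and $j$, this gives
\begin{equation}\label{each}
\|z_n^i-x^*\|^2\le e_n-c\|z_n^i-x_n\|^2,\qquad\|u_n^j-x^*\|^2\le\|t_n-x^*\|^2-c\|u_n^j-t_n\|^2 .
\end{equation}
For the farthest points we obtain
\begin{equation}\label{chosen}
\|z_n-x^*\|^2\le e_n-c\max_i\|z_n^i-x_n\|^2,\qquad e_{n+1}\le\|t_n-x^*\|^2-c\max_j\|u_n^j-t_n\|^2 .
\end{equation}
Write $d=\|z_n-x^*\|$. Since $x^*\in D$, it follows from \eqref{F} and $2L^2\alpha_n\le\eta$ that
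\begin{align*}
\|t_n-x^*\|^2&\le d^2-2\alpha_n\langle F(z_n),z_n-x^*\rangle+\alpha_n^2\|F(z_n)\|^2\\
&\le d^2-2\alpha_n\bigl(\eta d^2+\langle F(x^*),z_n-x^*\rangle\bigr)
+2\alpha_n^2\bigl(L^2d^2+\|F(x^*)\|^2\bigr)\\
&\le d^2-\alpha_nq(z_n)+2\alpha_n^2\|F(x^*)\|^2 .
\end{align*}
Adding this to the two inequalities in \eqref{chosen} proves the lemma.
\end{proof}

\begin{lemma}\label{limit}
If $z_n\rightharpoonup p$ and $r_n\to0$ along a subsequence, then $p\in\Omega$.
\end{lemma}

\begin{proof}
We work along that subsequence. The points $z_n$ and $F(z_n)$ are bounded. By \eqref{near} and the definition
of $r_n$, the points $x_n$, $z_n^i$ and $t_n$ therefore converge weakly to $p$, which lies in $C$. Since
$a\|S_jt_n-t_n\|\le\|u_n^j-t_n\|\to0$, demiclosedness gives $p\in\Fix(S_j)$.

For each fixed $v\in C$,
\[
\|x_n-v\|^2-\|z_n^i-v\|^2=\langle x_n-z_n^i,\,x_n+z_n^i-2v\rangle\to0 .
\]
As $f_i(y_n^i,x^*)\le0$, inequality \eqref{eg} with $v=x^*$ now gives $\|x_n-y_n^i\|\to0$, so
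$y_n^i\rightharpoonup p$. For arbitrary $v\in C$, inequality \eqref{eg} and A3 give
$0\le\limsup f_i(y_n^i,v)\le f_i(p,v)$. Hence $p\in EP(f_i,C)$.
\end{proof}

\begin{theorem}[cf.\ {\cite[Theorem 1]{H2016}}]\label{T1}
Let $F$ satisfy \eqref{F}, let Conditions 1--3 hold, and let $\Omega\ne\emptyset$. Then the iterates $x_n$ of
Algorithm \ref{A1} converge in norm to the unique solution $x^*$ of Problem \ref{P}.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. Choose $n_0$ such that $2L^2\alpha_n\le\eta$ and $2\alpha_n\|F(x^*)\|^2\le\varepsilon$ for
all $n\ge n_0$, and consider the slow steps
\[
K=\{n\ge n_0: e_{n+1}>e_n-\varepsilon\alpha_n\}.
\]
The set $K$ is infinite, since otherwise $\sum\alpha_n=\infty$ would force $e_n\to-\infty$. By Lemma \ref{step},
\begin{equation}\label{slow}
0\le c\,r_n^2<\alpha_n\bigl(2\varepsilon-q(z_n)\bigr)\qquad(n\in K).
\end{equation}
Thus $q(z_n)<2\varepsilon$ for $n\in K$. The sublevel sets of $q$ are bounded, so $\{z_n\}_{n\in K}$ is bounded.
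Then \eqref{slow} gives $r_n\to0$ along $K$, and \eqref{near} gives $\|x_{n+1}-z_n\|\to0$ along $K$.

By Lemma \ref{limit}, each weak sequential cluster point $p$ of $\{z_n\}_{n\in K}$ lies in $\Omega$, and so
satisfies $\langle F(x^*),p-x^*\rangle\ge0$. By weak compactness,
$\liminf_{n\in K}\langle F(x^*),z_n-x^*\rangle\ge0$. Together with $q(z_n)<2\varepsilon$, this yields
\[
\limsup_{n\in K}e_{n+1}=\limsup_{n\in K}\|z_n-x^*\|^2\le2\varepsilon/\eta .
\]
Choose $m\in K$ such that $e_{n+1}\le3\varepsilon/\eta$ for all $n\in K$ with $n\ge m$. For every other
$n\ge m$ we have $e_{n+1}\le e_n$, by the definition of $K$. By induction, $e_n\le3\varepsilon/\eta$ for all
$n>m$. Since $\varepsilon$ was arbitrary, $e_n\to0$.
\end{proof}

The second method of \cite{H2016} averages the outputs of each parallel stage.

\begin{algorithm}\label{A2}
Proceed as in Algorithm \ref{A1}, but replace Steps 2 and 4 by
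\[
z_n=\sum_{i\in I}w_n^iz_n^i\qquad\text{and}\qquad x_{n+1}=\sum_{j\in J}\gamma_n^ju_n^j .
\]
\end{algorithm}

\noindent\textbf{Condition 4}\quad The weights are positive, $\sum_iw_n^i=\sum_j\gamma_n^j=1$ for every $n$,
and $\liminf_nw_n^i>0$ and $\liminf_n\gamma_n^j>0$ for all $i$ and $j$.

\begin{theorem}[cf.\ {\cite[Theorem 2]{H2016}}]\label{T2}
Under the hypotheses of Theorem \ref{T1} and Condition 4, the iterates of Algorithm \ref{A2} converge in norm
to $x^*$.
\end{theorem}

\begin{proof}
By convexity, $z_n\in C$ and $x_{n+1}\in D$. Apart from this, Steps 2 and 4 entered the arguments above only
through \eqref{near} and \eqref{chosen}. Convexity of the norm gives \eqref{near}. By Condition 4, all the
weights are at least some $\theta>0$. Averaging \eqref{each} with these weights, and using the convexity of
$\|\cdot\|^2$, gives \eqref{chosen} with $\theta c$ in place of $c$.
\end{proof}

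\section{An example}\label{example}
The following computation shows why the domain must be specified. Take $H=\mathbb R$, $C=[0,1]$, $N=M=1$,
$f_1=0$, $S_1x=x$ and $F(x)=x+1$. Then $\Omega=C$ and $x^*=0$. An iteration reduces to
\[
z_n=P_Cx_n,\qquad x_{n+1}=t_n=P_D\bigl(z_n-\alpha_n(z_n+1)\bigr).
\]
With $x_0=1$ and $\alpha_n=1/(n+2)$ we get $x_1=0$ and $z_1-\alpha_1F(z_1)=-1/3\notin C$. If $S_1$ is given only
on $C$, the iteration without a projection stops here. Algorithm \ref{A1} with $D=C$ gives $x_n=0$ for all
$n\ge1$. With $D=\mathbb R$ it gives $x_n=-1/(n+1)$ for $n\ge2$. In the latter case $e_1<e_2$, so the error is
not monotone even in this example.

\section{Concluding}
Both convergence theorems of \cite{H2016} follow from a one-step estimate (Lemma \ref{step}) and a single
passage to a weak limit (Lemma \ref{limit}), used only at the slow steps. At those steps strong monotonicity
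bounds the iterates directly, and at all other steps the error does not increase. This replaces the
boundedness lemma, Maing\'e's lemma and the two-case analysis. The proof also admits relaxation parameters
anywhere in $[a,1-\beta-a]$, rather than only below $(1-\beta)/2$.

\end{document}
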